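# A Finite Enumerative Method for the Second-Order Cone Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP) in $\mathbb R^n$ with $r$ Lorentz cones and rational data of length $L$. The enumerative method of Iusem, Júdice, Sessa and Sherali finds one solution, possibly only in the limit, under two assumptions on the matrices. We introduce a method that needs neither assumption and always terminates. With zero tolerance, it computes the whole set of eigenvalues exactly in $(2n)^{O(r)}L^{O(1)}$ bit operations. With tolerance $\epsilon>0$ and matrices scaled to spectral norm at most one, it returns an $\epsilon$-approximate solution near every eigenvalue. In this case it enumerates $(2r/\epsilon)^{O(r)}$ nodes, a bound independent of $n$, and uses $(2r/\epsilon)^{O(r)}L^{O(1)}$ bit operations. For these two tasks the exponent $O(r)$ is optimal: unconditionally for the first, and under the Exponential Time Hypothesis for the second.

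**Key words:** *eigenvalue problems, complementarity problems, second-order cones, global optimization, computational complexity*

**Mathematics Subject Classification:** *90C33, 90C26, 90C60, 65F15*

## 1 Introduction

Given $A,B,C\in\mathbb R^{n\times n}$, the *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* SOCQEiCP$(A,B,C)$ asks for $\lambda\in\mathbb R$ and $x\neq0$ satisfying

$$w=Q(\lambda)x,\qquad x\in K,\quad w\in K,\qquad x^\top w=0, \tag{1.1}$$

where $Q(\lambda)=\lambda^2A+\lambda B+C$. The self-dual cone $K=K_1\times\dots\times K_r$ has the factors

$$K_i=\{x^i=(x_0^i,\bar x^i)\in\mathbb R\times\mathbb R^{n_i-1}:\|\bar x^i\|\le x_0^i\},\qquad n_1+\dots+n_r=n .$$

We call $\lambda$ an *eigenvalue* and $x$ an *eigenvector*. The set $\Lambda$ of all eigenvalues is the *spectrum*, which may be empty or infinite. Eigenvectors can be normalized by $e^\top x=1$, where $e^\top x=\sum_ix_0^i$.

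Brás, Fukushima, Iusem and Júdice [8] proved that $\Lambda$ contains a positive number when

- (A1) $A$ is positive definite, and
- (A2) no $x\in K\setminus\{0\}$ satisfies $Cx\in K$.

Under these assumptions, Iusem, Júdice, Sessa and Sherali [15] designed an enumerative method, building on the linear case in [11]. Their main result [15, Theorem 5.1] concerns zero tolerances. Either the method stops at a solution, or its tree is infinite and the accumulation points along infinite branches are solutions. No bound on the number of nodes is given, and a single eigenvalue is sought.

The semi-smooth Newton methods of [1,15] have no global guarantee. The Lorentz spectrum of one matrix over one cone is studied in [17]. For the nonnegative orthant, all eigenvalues are computed by a parametric enumeration in [12] and by semidefinite relaxations in [10]. Recently, Anagnostides, Panageas and Yan [2] gave a polynomial-time algorithm for the related problem of finding one approximate solution of an affine variational inequality over one Euclidean ball.

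The closest complexity results that we know come from real algebraic geometry. For a *given* $\lambda$, problem (1.1) is a system of $O(r)$ quadratic inequalities. The algorithm of Grigoriev and Pasechnik [14], which extends the work of Barvinok [3], solves it in $n^{O(r)}$ operations. When $\lambda$ is unknown, the system is *partly quadratic* in the sense of Basu, Pasechnik and Roy. Their bounds [6] show that $\Lambda$ has $n^{O(r)}$ components. Their algorithm [5] can test whether $\Lambda$ meets an interval in $n^{2^{O(r)}}$ operations. In all these algorithms the exponent of $n$ grows with $r$.

In this paper we give a different enumerative method, for arbitrary rational matrices, with the following properties (Theorem 5.1).

- With zero tolerance it terminates with an exact description of $\Lambda$. The exponent of $n$ in its running time is linear in $r$.
- With a positive tolerance, relative to the spectral norms of the matrices, it finds an approximate solution near every eigenvalue. The number of nodes and the number of variables at each node are bounded independently of $n$. The exponent of $n$ in the running time is an absolute constant, and that of $1/\epsilon$ is linear in $r$.

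We also prove that neither linear exponent can be replaced by $o(r)$, assuming the Exponential Time Hypothesis (ETH) for the second.

Two ingredients have earlier sources. Describing critical points of quadratic maps through their multipliers is the idea of [3,14]. Our Lemma 3.1 is a variant that avoids singular multipliers and so carries the parameter $\lambda$ along easily. Gaussian rounding of a semidefinite matrix is standard [18], and [4] gives a related condition under which a semidefinite relaxation yields a true solution. A different dimension-free approximation of quadratic systems, by tensor powers, appears in [13]. The step that gives our node bound is the penalty argument of Section 4.2.

Section 2 writes SOCQEiCP as a quadratic system. Section 3 solves such systems exactly, and Section 4 restricts them to small subspaces. The method and the main theorem are in Section 5. Section 6 contains the lower bounds, and Section 7 gives our conclusions.

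## 2 A Quadratic System for SOCQEiCP

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and all constants in $O(\cdot)$ are absolute. Dividing the three matrices by one positive number does not change the eigenvalues or eigenvectors, so we assume

$$\|A\|\le1,\qquad\|B\|\le1,\qquad\|C\|\le1. \tag{2.1}$$

To avoid a priori bounds on $\lambda$, put $\tau=\tau(\lambda)=\lambda/(1+|\lambda|)\in(-1,1)$ and

$$M(\lambda)=\frac{Q(\lambda)}{(1+|\lambda|)^2}=\tau^2A+\tau(1-|\tau|)B+(1-|\tau|)^2C .$$

Replacing $Q(\lambda)$ by $M(\lambda)$ in (1.1) only rescales $w$. Bounding the three coefficients and their derivatives in $\tau$ gives

$$\|M(\lambda)\|\le1,\qquad\|M(\lambda)-M(\lambda')\|\le3|\tau(\lambda)-\tau(\lambda')|. \tag{2.2}$$

Let $P_K$ be the projection onto $K$. As in [15, Section 6], we measure errors by the natural residual

$$\varphi(\lambda,x)=x-P_K(x-M(\lambda)x).$$

It is positively homogeneous and 3-Lipschitz in $x$. We call $(\lambda,x)$ an *$\epsilon$-solution* if $x\ne0$ and $\|\varphi(\lambda,x)\|\le\epsilon\|x\|$. Such a pair has a small backward error.

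**Proposition 2.1.** *Let $(\lambda,x)$ be an $\epsilon$-solution with $0\le\epsilon\le1/2$, and let $\hat x=x-\varphi(\lambda,x)$. Then $\hat x\in K\setminus\{0\}$, and some $\hat w\in K$ satisfies*

$$\hat x^\top\hat w=0,\qquad\|\hat w-M(\lambda)\hat x\|\le4\epsilon\|\hat x\|. \tag{2.3}$$

*Hence $(\lambda,\hat x)$ solves SOCQEiCP$(A+E,\,B+2\operatorname{sgn}(\lambda)E,\,C+E)$ for some $E$ with $\|E\|\le4\epsilon$.*

*Proof.* Write $M=M(\lambda)$, $w=Mx$ and $\hat w=P_K(w-x)$. Moreau's decomposition gives $\hat x-\hat w=x-w$ and $\hat x^\top\hat w=0$. Thus $\hat w-M\hat x=(M-I)\varphi(\lambda,x)$. Since $\|\hat x\|\ge\|x\|/2$, we obtain (2.3). Take $E=(\hat w-M\hat x)\hat x^\top/\|\hat x\|^2$. □

For a matrix $M$ and $\eta\ge0$, let $\Sigma(M,\eta)$ be the following system in $x$, where $w$ stands for $Mx$ and $i=1,\dots,r$:

$$
\begin{aligned}
&\|x\|^2\le2+\eta,\qquad|(e^\top x)^2-1|\le\eta,\qquad e^\top x\ge0,\\
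&(e^\top x)x_0^i\ge-\eta,\qquad (x_0^i)^2-\|\bar x^i\|^2\ge-\eta,\\
&(e^\top x)w_0^i\ge-\eta,\qquad (w_0^i)^2-\|\bar w^i\|^2\ge-\eta,\\
&x^\top w\le\eta .
\end{aligned}\tag{2.4}
$$

Apart from the condition $e^\top x\ge0$, it involves only $4r+3$ quadratic forms. If $\|M\|\le1$, their symmetric matrices have norm at most $r$.

**Proposition 2.2.** (i) *The solutions of $\Sigma(Q(\lambda),0)$, and those of $\Sigma(M(\lambda),0)$, are the eigenvectors for $\lambda$ with $e^\top x=1$.*

(ii) *If $0<\epsilon\le1$, $\eta=(\epsilon/(10r))^4$ and $x$ satisfies $\Sigma(M(\lambda),\eta)$, then $(\lambda,x)$ is an $(\epsilon/2)$-solution.*

*Proof.* Part (i) holds because $x^\top w\ge0$ and $\|x\|\le\sqrt2\,e^\top x$ for $x,w\in K$.

For (ii), put $\beta=\sqrt\eta\le1/100$ and divide $x$ by $e^\top x\ge1/\sqrt2$. Now $e^\top x=1$ and $1/r\le\|x\|^2\le5$, and the last three lines of (2.4) hold with $2\beta^2$ in place of $\eta$. Therefore

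$$\|\bar x^i\|\le|x_0^i|+\sqrt2\beta\le x_0^i+4\beta^2+\sqrt2\beta\le x_0^i+2\beta,$$

and likewise for $w$. So $x^+=x+2\beta e$ and $w^+=w+2\beta e$ lie in $K$, and

$$(x^+)^\top w^+\le2\beta^2+2\beta(1+\sqrt{5r})+4\beta^2r\le9\beta r .$$

Let $\hat x=P_K(x-w)$ and $\hat w=P_K(w-x)$. Then $x^+-\hat x=w^+-\hat w$ and $\hat x^\top\hat w=0$. As all four vectors lie in $K$,

$$\|x^+-\hat x\|^2=(x^+-\hat x)^\top(w^+-\hat w)\le(x^+)^\top w^+ .$$

Hence $\|x-\hat x\|\le2\beta\sqrt r+3\sqrt{\beta r}\le5r\sqrt\beta\,\|x\|=\epsilon\|x\|/2$. □

## 3 A Formulation with Few Variables

In this section we replace the unknowns of a system of $m$ quadratic inequalities by $3m+1$ new ones. Let $q=(q_1,\dots,q_m):\mathbb R^N\to\mathbb R^m$, where

$$q_j(x)=x^\top H_jx+2h_j^\top x+\kappa_j,\qquad H_j=H_j^\top,\qquad H_1=I .$$

For $c,s,t\in\mathbb R^m$, define

$$H(c)=\sum_jc_jH_j,\qquad h(c)=\sum_jc_jh_j,\qquad b(s,t)=\sum_js_j\gamma(t_j),$$

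where $\gamma(u)=(1,u,\dots,u^{N-1})^\top$. For $\zeta=(\sigma,c,s,t)\in\mathbb R^{3m+1}$, consider the polynomial map

$$X(\zeta)=\sigma\,\operatorname{adj}(H(c))\,\big(b(s,t)-h(c)\big), \tag{3.1}$$

where $\operatorname{adj}$ denotes the adjugate.

**Lemma 3.1.** *The set $q(X(\mathbb R^{3m+1}))$ is dense in $q(\mathbb R^N)$.*

*Proof.* We use two standard facts on semialgebraic sets [7]. Semialgebraic maps do not increase dimension. If such a map has an image of dimension at most $a$ and fibers of dimension at most $a'$, then its domain has dimension at most $a+a'$.

Define

$$Z=\{(c,s,t,x):\det H(c)=0,\ H(c)x+h(c)=b(s,t)\},$$

$$Y=\{(q(x)-c,\,s,\,t):(c,s,t,x)\in Z\}\subseteq\mathbb R^{3m}.$$

We first prove that $\dim Y<3m$.

Fix $c$ such that $\ker H(c)$ has dimension $k\ge1$, and let $\pi$ be the orthogonal projector onto this kernel. The linear system in the definition of $Z$ is solvable exactly when $(s,t)$ lies in

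$$T_c=\{(s,t):\pi b(s,t)=\pi h(c)\}.$$

In that case its solutions $x$ form an affine space of dimension $k$. We claim that

$$\dim T_c\le\max\{m,\,2m-k\}. \tag{3.2}$$

Partition $T_c$ according to the set $J$ of indices $j$ for which $\pi\gamma(t_j)$ is outside the span of $\pi\gamma(t_1),\dots,\pi\gamma(t_{j-1})$. For fixed $t$, the admissible vectors $s$ form a set of dimension at most $m-|J|$. If $|J|=k$, the piece therefore has dimension at most $2m-k$.

Suppose that $|J|<k$ and $j\notin J$. Some nonzero $v\in\ker H(c)$ is orthogonal to the span of the preceding vectors, and then $t_j$ is a root of the nonzero polynomial $v^\top\gamma(\cdot)$. So $t_j$ has finitely many possible values once $t_1,\dots,t_{j-1}$ are given. Thus $t$ ranges over a set of dimension at most $|J|$, and the piece has dimension at most $m$. This proves (3.2).

Since $H_1=I$, the vectors $c$ with $\det H(c)=0$ form a set of dimension at most $m-1$. By (3.2), the part of $Z$ with $k\le m$ has dimension at most $(m-1)+(2m-k)+k=3m-1$, and so has its image in $Y$. On the part with $k>m$, the pair $(s,t)$ ranges over a set of dimension at most $(m-1)+m$. Its image in $Y$ then also has dimension at most $3m-1$. Hence $\dim Y<3m$.

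Now fix $x^*\in\mathbb R^N$. Choose points $(y^\nu,s^\nu,t^\nu)\notin Y$ converging to $(q(x^*),0,0)$, so that $b^\nu=b(s^\nu,t^\nu)\to0$. The functions

$$\psi_\nu(x)=\tfrac12\|q(x)-y^\nu\|^2-2(b^\nu)^\top x$$

are coercive uniformly in $\nu$, because $H_1=I$. They have a bounded sequence of minimizers $x^\nu$. From $\psi_\nu(x^\nu)\le\psi_\nu(x^*)\to0$ we get $q(x^\nu)\to q(x^*)$.

With $c^\nu=q(x^\nu)-y^\nu$, stationarity reads $H(c^\nu)x^\nu+h(c^\nu)=b^\nu$. Since $(y^\nu,s^\nu,t^\nu)\notin Y$, the matrix $H(c^\nu)$ is nonsingular. So $x^\nu$ has the form (3.1) with $\sigma=1/\det H(c^\nu)$. □

We combine the lemma with quantifier elimination; see [16] or [7, Chapter 14].

**Proposition 3.2.** *Consider a formula over the reals of bit length $L$, with $\ell\ge1$ free variables and two quantifier blocks of sizes $k_1,k_2\ge1$. Suppose it involves $s$ rational polynomials of degree at most $d$. An equivalent quantifier-free formula can be computed in $(2sd)^{O(\ell k_1k_2)}L^{O(1)}$ bit operations. The number and the degrees of its polynomials are at most $(2sd)^{O(\ell k_1k_2)}$.*

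A real algebraic number is represented by an integer polynomial and an isolating interval. Root isolation converts a quantifier-free formula in one variable, in polynomial time, into a list of points and intervals with such endpoints.

**Proposition 3.3.** *Let $q_j(x,\lambda)$, $j=1,\dots,m$, be rational polynomials of degree at most 2 in $x\in\mathbb R^N$ and at most 4 in $\lambda\in\mathbb R$. Let $L$ be their total length, and suppose that $q_1=\|x\|^2-R$ with $R$ constant. Put*

$$F(\lambda)=\{x:q_j(x,\lambda)\le0,\ j=1,\dots,m\}.$$

(i) *The set $\{\lambda:F(\lambda)\ne\emptyset\}$ is a union of $(2mN)^{O(m)}$ points and intervals. It can be computed in $(2mN)^{O(m)}L^{O(1)}$ bit operations.*

(ii) *Given $p\ge1$ and an algebraic $\lambda$ in this set, of length $L'$, a rational vector within $2^{-p}$ of $F(\lambda)$ can be computed in $(2mN)^{O(m)}(L+L'+p)^{O(1)}$ bit operations.*

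*Proof.* (i) Let $X(\lambda,\zeta)$ be the map (3.1) for $q(\cdot,\lambda)$. Then $F(\lambda)\neq\emptyset$ if and only if

$$\forall\delta\ \ \exists\zeta\in\mathbb R^{3m+1}:\quad\delta\le0\ \text{ or }\ q_j(X(\lambda,\zeta),\lambda)\le\delta\ \ (j=1,\dots,m). \tag{3.3}$$

Necessity follows from Lemma 3.1. Conversely, the points given by (3.3) as $\delta\downarrow0$ are bounded because of $q_1$, and their accumulation points lie in $F(\lambda)$.

The polynomials in (3.3) have degree $O(N)$ in $O(m)$ variables. They can be expanded by interpolation in $(2N)^{O(m)}L^{O(1)}$ bit operations. Now apply Proposition 3.2, with blocks of sizes $1$ and $3m+1$, and isolate the roots.

(ii) The elimination in (i) has the same complexity with two parameters instead of one. Put $\rho=2^{-p}/N$. We choose integer multiples $a_1,\dots,a_N$ of $\rho$ successively, so that the sets

$$F_i=\Big\{x\in F(\lambda):\sum_{j\le i}(x_j-a_j)^2\le i\rho^2\Big\}$$

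are nonempty. We start from $F_0=F(\lambda)$.

Given $F_{i-1}$, append the condition $x_i=\mu$ to its description. This gives $m+3$ inequalities with parameters $(\lambda,\mu)$, from which we eliminate $x$. Substituting the given algebraic $\lambda$ and finding an admissible $\mu$ is a problem in two variables. By Proposition 3.2, it takes time polynomial in $L'$ and in the size and degrees of the formula. Round $\mu$ to a multiple $a_i$ of $\rho$ with $|\mu-a_i|\le\rho$. Then $F_i\neq\emptyset$.

Since $|a_i|\le\sqrt R+\rho$, the bit lengths do not accumulate. Every point of $F_N$ is within $\sqrt N\rho\le2^{-p}$ of $(a_1,\dots,a_N)$. □

## 4 Subspaces for the Quadratic System

We next remove the dimension from the base of the exponential. Let $H_1=I,H_2,\dots,H_m$ be rational symmetric matrices of order $n$ and total length $L$, with $\|H_j\|\le1$. Put

$$q(x)=(x^\top H_jx)_{j=1}^m,\qquad\mathcal H(S)=(\operatorname{tr}H_jS)_{j=1}^m,\qquad H(c)=\sum_jc_jH_j .$$

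**Proposition 4.1.** *Let $1/\delta$ be a positive integer. In $(2m/\delta)^{O(m)}L^{O(1)}$ bit operations one can compute a family $\mathcal P$ of $(2m/\delta)^{O(m)}$ rational matrices, each with $n$ rows and $O(m^2/\delta^2)$ columns, having the following property. For every $z$ with $\|z\|\le1$ there are $P\in\mathcal P$ and $\xi$ such that*

$$\|\xi\|^2\le7,\qquad\|q(P\xi)-q(z)\|_\infty\le\delta .$$

The next two subsections give the construction and its proof.

### 4.1 Construction of the family

Set $\theta=\delta^2/100$ and $d=100m/\delta^2$. Let $\mathcal G$ be the grid of mesh $\theta^2/m$ in $[-1,1]^m$. It has $(2m/\delta)^{O(m)}$ points, and every point of the cube is within $\theta^2/2$ of $\mathcal G$ in the 1-norm.

For $c\in\mathcal G$, let the columns of $U(c)\in\mathbb R^{n\times2d}$ be orthonormal eigenvectors for the negative eigenvalues of $H(c)$, counted with multiplicity. If there are more than $2d$ of these eigenvalues, keep the $2d$ smallest. If there are fewer, add zero columns. Define

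$$S(c)=\tfrac1dU(c)U(c)^\top,\qquad\mathcal S=\{S:0\preceq S\preceq\tfrac1dI,\ \operatorname{tr}S\le2\}.$$

In an eigenbasis of $H(c)$, the diagonal entries of any $S\in\mathcal S$ lie in $[0,1/d]$ and sum to at most 2. It follows that

$$S(c)\ \text{ minimizes }\ c^\top\mathcal H(S)=\operatorname{tr}H(c)S\ \text{ over }\mathcal S. \tag{4.1}$$

For each $c\in\mathcal G$, compute a rational vector $a(c)$ with $\|a(c)-\mathcal H(S(c))\|_\infty\le\theta$. For each $y\in2\mathcal G$, test the linear system

$$\alpha\ge0,\qquad\sum_{c\in\mathcal G}\alpha_c=1,\qquad\Big\|\sum_{c\in\mathcal G}\alpha_ca(c)-y\Big\|_\infty\le3\theta . \tag{4.2}$$

If it is feasible, use Carathéodory's reduction to obtain one solution supported on points $c^1,\dots,c^k$, with $k\le m+1$. Then, for each $c^0\in\mathcal G$, include in $\mathcal P$ a rational matrix $P$ such that

$$\|P-\widetilde P\|\le\theta,\qquad\widetilde P=[\,U(c^0)\ \ U(c^1)\ \cdots\ U(c^k)\,]. \tag{4.3}$$

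The family has at most $|\mathcal G|^2$ members, each with at most $2d(m+2)$ columns.

An orthonormal eigenbasis of a rational symmetric matrix can be approximated to any number of bits in polynomial time. For instance, one computes an orthogonal basis of each eigenspace exactly over the field generated by its eigenvalue, and then normalizes numerically. The systems (4.2) have size $(2m/\delta)^{O(m)}$. This gives the stated running time.

### 4.2 Proof of the approximation property

*Proof of Proposition 4.1.* Fix $z$ with $\|z\|\le1$. Let $(x,S)$ be a global minimizer of

$$
\begin{aligned}
&\text{Minimize}\quad\tfrac12\|q(x)+\mathcal H(S)-q(z)\|^2+\theta\|x\|^2\\
&\text{subject to}\quad x\in\mathbb R^n,\qquad0\preceq S\preceq\tfrac1dI .
\end{aligned}\tag{4.4}
$$

This problem is used only in the analysis. A minimizer exists because the objective is coercive in $x$ and $S$ ranges over a compact set. Put $c^*=q(x)+\mathcal H(S)-q(z)$. Comparison with the feasible point $(z,0)$ gives

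$$\|x\|\le1,\qquad\|c^*\|\le\sqrt{2\theta}. \tag{4.5}$$

The first component of $c^*$ is $\|x\|^2+\operatorname{tr}S-\|z\|^2$. Hence $\operatorname{tr}S\le2$, that is, $S\in\mathcal S$.

We first locate $x$. Stationarity with respect to $x$ gives

$$H(c^*)x=-\theta x. \tag{4.6}$$

Stationarity with respect to $S$ says that $S$ minimizes $\operatorname{tr}H(c^*)S'$ over $0\preceq S'\preceq I/d$. So $u^\top Su=1/d$ for every unit eigenvector $u$ of $H(c^*)$ with a negative eigenvalue. As $\operatorname{tr}S\le2$, *the matrix $H(c^*)$ has at most $2d$ negative eigenvalues.*

Choose $c^0\in\mathcal G$ with $\|c^0-c^*\|_1\le\theta^2/2$, so that $\|H(c^0)-H(c^*)\|\le\theta^2/2$. By Weyl's inequality, every eigenvalue of $H(c^0)$ not represented in $U(c^0)$ is at least $-\theta^2/2\ge-\theta/2$. Let $x'$ be the projection of $x$ onto the range of $U(c^0)$, which is invariant under $H(c^0)$. Then (4.6) yields

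$$\tfrac\theta2\|x-x'\|\le\|(H(c^0)+\theta I)x\|\le\tfrac{\theta^2}2 .$$

Thus $\|x-x'\|\le\theta$, and

$$\|q(x')-q(x)\|_\infty\le2\theta. \tag{4.7}$$

We next replace $S$. Let $\|\hat c\|_1=1$, and take $c\in\mathcal G$ with $\|c-\hat c\|_1\le\theta^2/2$. Since $\|\mathcal H(\cdot)\|_\infty\le2$ on $\mathcal S$, property (4.1) gives

$$\hat c^\top\mathcal H(S(c))\le\hat c^\top\mathcal H(S)+2\theta^2 .$$

By separation, $\mathcal H(S)$ is within $2\theta^2\le\theta$ of the convex hull of the points $\mathcal H(S(c))$, in the maximum norm. Choose $y\in2\mathcal G$ within $\theta$ of $\mathcal H(S)$ in that norm. Then (4.2) is feasible for $y$. Let $\alpha_1,\dots,\alpha_k$ be the weights of the solution selected in the construction, and put $S'=\sum_{i=1}^k\alpha_iS(c^i)\in\mathcal S$. We have

$$\|\mathcal H(S')-\mathcal H(S)\|_\infty\le\theta+3\theta+\theta=5\theta. \tag{4.8}$$

It remains to merge $x'$ and $S'$ into one vector. Let $P$ and $\widetilde P$ be the matrices (4.3) for this pair $(y,c^0)$. Put

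$$\xi^0=U(c^0)^\top x,\qquad\xi^i=\sqrt{\alpha_i/d}\;g^i\quad(i=1,\dots,k),$$

where the $g^i\in\mathbb R^{2d}$ are independent standard Gaussian vectors, and let $\xi=(\xi^0,\dots,\xi^k)$. The vector $v=\widetilde P\xi$ is Gaussian with mean $x'$ and covariance $S'$. Therefore $\mathbb E\,q(v)=q(x')+\mathcal H(S')$, and

$$\operatorname{Var}q_j(v)=4(x')^\top H_jS'H_jx'+2\operatorname{tr}(H_jS')^2\le\frac4d+2\operatorname{tr}(S')^2\le\frac8d .$$

Also $\|\xi^0\|\le1$ and $\mathbb E\sum_{i\ge1}\|\xi^i\|^2\le2$. By Markov's inequality, each of the two bounds

$$\|q(v)-q(x')-\mathcal H(S')\|^2\le24m/d,\qquad\|\xi\|^2\le7 \tag{4.9}$$

fails with probability at most $1/3$. Fix a realization satisfying both. From (4.5) and (4.7)–(4.9),

$$\|q(v)-q(z)\|_\infty\le\sqrt{2\theta}+7\theta+\sqrt{24m/d}\le0.71\,\delta .$$

In particular, $\|v\|^2\le2$. Finally $\|P\xi-v\|\le3\theta$, so

$$\|q(P\xi)-q(v)\|_\infty\le3\theta(2\sqrt2+3\theta)\le0.09\,\delta .$$

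Adding the last two estimates proves the proposition. □

## 5 An Enumerative Method

We now combine Sections 3 and 4. A node of the method consists of a value of $\lambda$ and a subspace for $x$, and each node problem is decided exactly. The tolerance $\epsilon$ is either zero or the reciprocal of an integer greater than one.

---

**Algorithm 1** Finite enumerative algorithm for SOCQEiCP

▷ **Step 0 (Initialization).** If $\epsilon=0$, go to Step 1. Otherwise set $\eta=(\epsilon/(10r))^4$, $g=24/\eta$ and $\mathcal L=\emptyset$, and go to Step 2.

▷ **Step 1 (Exact solution).** Apply Proposition 3.3(i) to $\Sigma(Q(\lambda),0)$. Return the resulting set and stop.

▷ **Step 2 (Generation of nodes).** For each integer $j$ with $|j|<g$, let $\lambda$ satisfy $\tau(\lambda)=j/g$. Take the $4r+3$ quadratic forms of $\Sigma(M(\lambda),\eta)$, and divide all of them except $\|x\|^2$ by $r$. Compute their family $\mathcal P$ by Proposition 4.1, with $\delta=\eta/(4r)$. Generate a node $(\lambda,P)$ for each $P\in\mathcal P$.

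▷ **Step 3 (Solution of node problems).** At each node, use Proposition 3.3 to decide whether some $\xi$ satisfies

$$\|\xi\|^2\le14,\qquad P\xi\ \text{ satisfies }\ \Sigma(M(\lambda),\eta). \tag{5.1}$$

If so, compute a rational $\xi'$ such that $\|P(\xi'-\xi)\|\le\epsilon/(16r)$ for some solution $\xi$, and add $(\lambda,P\xi')$ to $\mathcal L$. After the last node, return $\mathcal L$.

---

The following is our main result.

**Theorem 5.1.** *Let $A,B,C$ be arbitrary rational matrices of total length $L$, scaled as in (2.1). Algorithm 1 is deterministic and terminates finitely.*

(i) *If $\epsilon=0$, it returns the spectrum $\Lambda$ exactly, in $(2n)^{O(r)}L^{O(1)}$ bit operations. The output is a union of $(2n)^{O(r)}$ algebraic points and intervals with algebraic or infinite endpoints. Moreover, given an algebraic $\lambda\in\Lambda$ of length $L'$, a rational vector within $2^{-p}$ of an eigenvector with $e^\top x=1$ can be computed in $(2n)^{O(r)}(L+L'+p)^{O(1)}$ bit operations.*

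(ii) *If $\epsilon>0$, it generates $(2r/\epsilon)^{O(r)}$ nodes, each with $(2r/\epsilon)^{O(1)}$ variables, and uses $(2r/\epsilon)^{O(r)}L^{O(1)}$ bit operations. Every member of $\mathcal L$ is an $\epsilon$-solution. For every $\lambda^*\in\Lambda$ there is $(\lambda,x)\in\mathcal L$ such that $\lambda$ has the sign of $\lambda^*$ and*

$$|\tau(\lambda)-\tau(\lambda^*)|\le\epsilon .$$

*Proof.* (i) The system $\Sigma(Q(\lambda),0)$ has $4r+5$ inequalities, of degree at most 2 in $x$ and at most 4 in $\lambda$. The first is $\|x\|^2-2\le0$. Since $r\le n$, the assertions follow from Propositions 2.2(i) and 3.3.

(ii) Step 2 uses fewer than $2g$ values of $\lambda$. For each of them, Proposition 4.1 is applied with $m=4r+3$ and $1/\delta=(2r/\epsilon)^{O(1)}$. This gives the bounds on the number of nodes and of variables.

The system (5.1) has $4r+6$ inequalities of degree at most 2, and its length is polynomial in $L$ and $1/\epsilon$. By Proposition 3.3, with a dummy parameter, a node costs $(2r/\epsilon)^{O(r)}L^{O(1)}$ bit operations. The bound on the total time follows.

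Next let $(\lambda,x')\in\mathcal L$, where $x'=P\xi'$, and put $x=P\xi$ with $\xi$ as in Step 3. By Proposition 2.2(ii), $(\lambda,x)$ is an $(\epsilon/2)$-solution. Since $\|x\|\ge e^\top x/\sqrt r\ge1/(2r)$, we have $\|x'-x\|\le\epsilon\|x\|/8$. The Lipschitz property of $\varphi$ gives

$$\|\varphi(\lambda,x')\|\le\Big(\frac\epsilon2+\frac{3\epsilon}8\Big)\|x\|\le\epsilon\|x'\| .$$

So $(\lambda,x')$ is an $\epsilon$-solution.

Finally, let $\lambda^*\in\Lambda$ have an eigenvector $x^*$ with $e^\top x^*=1$. Step 2 uses some $\lambda$ of the same sign with $|\tau(\lambda)-\tau(\lambda^*)|\le\eta/24\le\epsilon$. By (2.2), $\|M(\lambda)-M(\lambda^*)\|\le\eta/8$. As $\|x^*\|^2\le2$, replacing $M(\lambda^*)$ by $M(\lambda)$ changes the value at $x^*$ of each form in (2.4) by at most $4\cdot\eta/8$. Hence $x^*$ satisfies $\Sigma(M(\lambda),\eta/2)$.

Apply Proposition 4.1 to $z=x^*/\sqrt2$, and multiply the resulting vector by $\sqrt2$. We obtain a node $(\lambda,P)$ and a vector $\xi$ with $\|\xi\|^2\le14$. The values of each form at $P\xi$ and at $x^*$ differ by at most $2r\delta=\eta/2$. Replacing $\xi$ by $-\xi$ if necessary, we also have $e^\top P\xi\ge0$. Thus (5.1) is feasible, and this node contributes a member to $\mathcal L$. □

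Under the assumptions of [15], we obtain the following counterpart of its Theorem 5.1, with no infinite branches.

**Corollary 5.2.** *Suppose in addition that (A1) and (A2) hold. With $\epsilon=0$, Algorithm 1 finds the smallest and the largest positive eigenvalues exactly. With $\epsilon>0$, it returns an $\epsilon$-solution with $\lambda>0$.*

*Proof.* A positive eigenvalue exists by [8]. The set $\Lambda$ is closed, because $\{x\in K:e^\top x=1\}$ is compact. It is bounded by (A1) and the equation $x^\top Q(\lambda)x=0$. It excludes zero by (A2). Now apply Theorem 5.1. □

**Remark 5.3.** An empty list $\mathcal L$ certifies that SOCQEiCP has no solution. A member of $\mathcal L$ has a small backward error by Proposition 2.1, but on an ill-conditioned problem it need not be close to a true solution. As $\epsilon\downarrow0$, however, every accumulation point of the pairs $(\lambda,x/\|x\|)$ solves SOCQEiCP, by continuity of $\varphi$. By Theorem 5.1(ii), every eigenvalue arises in this way.

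## 6 Worst-Case Problems

In this section we show that the exponents in Theorem 5.1 have the right order, even under (A1) and (A2). We write $u_1,\dots,u_N$ for the coordinate vectors of $\mathbb R^N$, and put $v=(1,2,\dots,N)^\top$.

We need one property of complementary vectors. If $x,w\in K$, $x^\top w=0$ and $x^i\ne0$, then

$$\bar w^i=-s_i\bar x^i,\qquad s_i=w_0^i/x_0^i . \tag{6.1}$$

Indeed, $(x^i)^\top w^i=0$, so expanding the square gives $\|x_0^i\bar w^i+w_0^i\bar x^i\|^2\le0$.

### 6.1 The number of eigenvalues

**Proposition 6.1.** *Let $n_1=\dots=n_r=N+1$ with $N\ge2$. There are rational matrices of length $n^{O(1)}$, satisfying (A1) and (A2), whose spectrum is finite and has at least $N^r=(n/r-1)^r$ positive elements.*

*Proof.* We may ignore (2.1). Let $d_a=a+rN^r$ for $a=1,\dots,N$, and let $D=\operatorname{diag}(d)$. Define $G$ by

$$(Gx)^i=\Big(2\sum_{j=1}^rN^{j-1}v^\top\bar x^j-d^\top\bar x^i,\ \ D\bar x^i\Big).$$

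Take an integer $\kappa>\|G\|$ of polynomial length, and put $A=I$, $B=0$, $C=-G-\kappa I$. Then (A1) holds. So does (A2), since $x^\top Cx<0$ for $x\neq0$. With $\mu=\lambda^2-\kappa$, we have $w=\mu x-Gx$.

For $(a_1,\dots,a_r)\in\{1,\dots,N\}^r$, let $x^i=(1,u_{a_i})$ and $\mu=\sum_jN^{j-1}a_j$. Then $w^i=(d_{a_i}-\mu)(1,-u_{a_i})$ with $d_{a_i}>\mu$, so (1.1) holds. This gives $N^r$ distinct eigenvalues $\sqrt{\mu+\kappa}$.

It remains to show that the spectrum is finite. In any solution, (6.1) shows that each nonzero $\bar x^i$ is an eigenvector of $D$, hence a multiple of some $u_a$. So $x$ is a positive combination of some of the finitely many vectors that equal $(1,\pm u_a)$ in one block and zero elsewhere. These lie in $K$, so $w$ is orthogonal to each one that is used. If $\Pi$ is the orthogonal projector onto their span, then $\Pi Gx=\mu x$. Thus $\mu$ is an ordinary eigenvalue of one of finitely many matrices. □

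Consequently, the output of Theorem 5.1(i) cannot in general be written down in time $n^{o(r)}L^{O(1)}$.

### 6.2 The dependence on the tolerance

ETH states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Chen, Huang, Kanj and Xia [9] derived the following consequence. For no computable $f$ can one decide, in time $f(k)N^{o(k)}$, whether a graph with $N$ vertices has a clique of size $k$.

**Theorem 6.2.** *Assume ETH. For no computable $f$ is there a deterministic algorithm that produces a list with the properties in Theorem 5.1(ii) in time $f(r)(L/\epsilon)^{o(r)}$. This holds even for $A=I$ and $C=-I$.*

*Proof.* Take a graph on $\{1,\dots,N\}$ and $2\le k\le N$. Index the coordinates of $\mathbb R^{kN}$ by pairs $(i,a)$. Say that $(i,a)$ and $(j,b)$ *conflict* if $i\ne j$ and the vertices $a,b$ are equal or nonadjacent.

Form a matrix $V$ with one row for each conflicting pair, having ones in those two positions and zeros elsewhere. Append coordinate rows until every column contains $\kappa=kN^2$ ones. Then $V^\top V$ equals $\kappa I$ plus the 0–1 conflict matrix, so $\|V\|\le\sqrt{2\kappa}\le2N^2$.

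We use $r=k+1$ cones. The first $k$ have dimension $N+1$, and the dimension of the last is one more than the number of rows of $V$. Write $\bar x=(\bar x^1,\dots,\bar x^k)$ and $D=\operatorname{diag}(v)$, and let $\mathbf 1$ be the vector of ones. Define $G$ by

$$(Gx)^i=(v^\top\bar x^i,\,-D\bar x^i)\quad(i\le k),\qquad(Gx)^{k+1}=\big(N(2\,\mathbf 1^\top\bar x-e^\top x),\ V\bar x\big).$$

Let $A=I$, $B=G/\omega$ and $C=-I$, where $\omega\ge\|G\|$ is an integer bounded by $N^{O(1)}$. Then $M(1)=G/(4\omega)$. Set

$$\beta=\frac1{1100N^8},\qquad\epsilon=\frac\beta{40\omega}.$$

Both $L$ and $1/\epsilon$ are $N^{O(1)}$. By [9], it suffices to prove that the graph has a $k$-clique if and only if the list has a member with $|\tau(\lambda)-\tau(1)|\le\epsilon$.

Let $\{a_1,\dots,a_k\}$ be a clique. Put $x^i=(1,u_{a_i})/k$ for $i\le k$, and $x^{k+1}=0$. Then $(Gx)^i=a_i(1,-u_{a_i})/k$ for $i\le k$. Moreover, $(Gx)^{k+1}=(N,V\bar x)$ with $\|V\bar x\|^2=\kappa/k=N^2$. Hence $1\in\Lambda$, and the list has the required member.

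Conversely, suppose that such a member exists. By (2.2) and (2.3), there are orthogonal vectors $x,\hat w\in K$ with $x\ne0$ and $\|\hat w-M(1)x\|\le7\epsilon\|x\|$. Scale them so that $e^\top x=1$, and put $w=4\omega\hat w$. Since $\|x\|\le\sqrt2$,

$$\|w-Gx\|\le\beta . \tag{6.2}$$

Fix $i\le k$ with $x^i\neq0$. By (6.1) and (6.2), $\|(D-s_iI)\bar x^i\|\le\beta$. Let $a_i\in\{1,\dots,N\}$ be nearest to $s_i$. All other diagonal entries of $D$ are at distance at least $1/2$ from $s_i$. Hence $\|\bar x^i-tu_{a_i}\|\le2\beta$, where $t=u_{a_i}^\top\bar x^i$. Furthermore,

$$0\le w_0^i\le a_it+2\beta\|v\|+\beta,$$

so $t\ge-3N^2\beta$. With $t_i=\max\{t,0\}$ we obtain

$$0\le t_i\le x_0^i,\qquad\|\bar x^i-t_iu_{a_i}\|\le5N^2\beta .$$

If $x^i=0$, the same holds with $t_i=0$ and any $a_i$.

Put $y=(t_1u_{a_1},\dots,t_ku_{a_k})$ and $T=\sum_it_i\le1$, so that $\|\bar x-y\|\le5N^3\beta$. From $w^{k+1}\in K_{k+1}$ and (6.2) we get $\|V\bar x\|\le N(2\,\mathbf 1^\top\bar x-1)+2\beta$. Since $\|V\|\le2N^2$ and $\|\mathbf 1\|\le N$, it follows that

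$$\|Vy\|\le N(2T-1)+\rho\le NT+\rho,\qquad\rho=22N^5\beta=\frac1{50N^3}. \tag{6.3}$$

On the other hand,

$$\|Vy\|^2=N^2T^2+\kappa\sum_i(t_i-T/k)^2+2{\sum}'t_it_j, \tag{6.4}$$

where the last sum runs over the pairs $i<j$ for which $(i,a_i)$ and $(j,a_j)$ conflict.

By (6.4), $\|Vy\|\ge NT$, so (6.3) gives $T\ge1-\rho/N\ge1/2$. It also shows that the last two terms of (6.4) add up to at most $3N\rho<1/(16k^2)$. Thus $|t_i-T/k|<1/(4k)$, and so $t_i>1/(4k)$ for every $i$. A conflict would contribute more than $1/(8k^2)$ to (6.4). Hence there is none, and $\{a_1,\dots,a_k\}$ is a $k$-clique. □

## 7 Conclusions

We have given a finite method for SOCQEiCP with arbitrary rational matrices. For a fixed number $r$ of cones, it computes the spectrum exactly in polynomial time. For a positive tolerance and scaled matrices, it locates every eigenvalue with $(2r/\epsilon)^{O(r)}$ nodes, whatever the dimensions of the cones. Both exponents have optimal order, the second under ETH.

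These are worst-case results for a new method. They do not show that the algorithm of [15] is itself finite. The constants are large, and no computational experiments have been made. The lower bounds concern locating all the eigenvalues, and we leave open whether a single solution can be found faster under (A1) and (A2).
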